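# Nearly Tight Bounds on the Teaching Dimension of Gaussian Kernel Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Zhang, Singla and Chen (2021) showed that $d^{O(\log^2(1/\epsilon))}$ examples teach a Gaussian kernel perceptron in $\mathbb R^d$ to pointwise accuracy $\epsilon$, under assumptions on the target and on the learner's solution. We remove these assumptions and determine the worst-case complexity up to logarithmic factors. On a domain of bounded radius, every unit-norm target can be taught with $\tilde O(\epsilon^{-3})$ examples, uniformly in $d\ge2$, and some targets need $\tilde\Omega(\epsilon^{-3})$. The worst case is $\tilde\Theta(\epsilon^{-2})$ for targets with bounded coefficient sum, and $\tilde\Theta(\epsilon^{-1})$ in each fixed dimension $d\geq 2$.

## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis designs the learner's training set. The least number of examples that suffices is the *teaching dimension* (Goldman and Kearns, 1995). Liu and Zhu (2016) computed it for several linear learners that minimize a regularized loss. Kumar et al. (2021) took up kernel perceptrons, and introduced approximate teaching for the Gaussian kernel.

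Their main result (Theorems 3 and 4) is a set of $d^{O(\log^2(1/\epsilon))}$ examples from which the learner recovers the target to within $\epsilon$, both pointwise and in risk. It assumes that a truncation of the target has many zeros with independent, nearly orthogonal features. It also assumes bounded coefficient sums for the target and for the learner's solution. Qian et al. (2022) obtained smaller teaching sets by adding a regularizer, which changes the learner. For the unregularized perceptron, we know of no published improvement and no published quantitative lower bound.

As a simple example, the target $\mathcal K(a,\cdot)$ is taught by the single example $(a,1)$. One might therefore expect a combination of a few kernel functions to be cheap. However, the learner sees only labels, so the teacher must encode the coefficients in the positions of the examples. We will see that a fixed combination of five kernel functions in the plane needs $\Omega(1/\epsilon)$ examples.

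Our contributions are listed below and summarized in Table 1.

- We show that every target of norm at most one can be taught on a ball of radius $\rho$ with $O((\rho^2+\log\frac1\epsilon)^{12}\epsilon^{-3})$ examples (§3.3). The domain of Kumar et al. has $\rho^2=O(\sqrt d+\log\frac1\epsilon)$, so their quasi-polynomial bound becomes polynomial in $d$ and $1/\epsilon$.
- We prove lower bounds that match up to logarithmic factors in three regimes. They hold for arbitrary teaching points and labels (§3.4).
- We show that the bound on the learner's coefficients has to be dropped: for the five-term target, successful teaching forces an output with coefficient sum $e^{\Omega(1/\epsilon)}$ (§3.4).

| | fixed $d\ge2$ | coefficient sum $\le A$, $d\ge A/\epsilon$ | all targets, $d\ge\epsilon^{-2}$ |
|---|---|---|---|
| Upper bound | $O(\epsilon^{-1}\ell^{d+12})$ | $O(A\epsilon^{-2}\ell^{12})$ | $O(\epsilon^{-3}\ell^{12})$ |
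| Lower bound | $\Omega(\epsilon^{-1})$ | $\Omega(A\epsilon^{-2}/\ell)$ | $\Omega(\epsilon^{-3}/\ell)$ |

*Table 1: Worst-case pointwise teaching dimension of unit-norm targets on the unit ball. Here $\ell=\log(1/\epsilon)$ and $3\le A\le1/\epsilon$.*

## 2 Problem Statement

**Basic definitions.** We scale the bandwidth to one, so that $\mathcal K(x,x')=e^{-|x-x'|^2/2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space. The input space $\mathcal X\subset\mathbb R^d$ lies in the ball of radius $\rho$ about the origin. Throughout, $0<\epsilon\le1/4$ and
$$\Lambda=\rho^2+\log(1/\epsilon).$$
The letters $C,c$ denote positive absolute constants.

A target $f^*\in\mathcal H$ has *weight at most $A$* if it is a finite sum $\sum_j\alpha_j\mathcal K(a_j,\cdot)$ with $a_j\in\mathcal X$ and $\sum_j|\alpha_j|\le A$. The value $A=\infty$ means that $f^*$ is unrestricted.

**Kernel perceptron.** Given $\mathcal{TS}=\{(x_i,y_i)\}$, the learner minimizes $\sum_i\max(-y_if(x_i),0)$ over
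$$W=\operatorname{span}\{\mathcal K(x_i,\cdot)\}$$
and returns a minimizer of norm one. We write $\mathcal A_{opt}(\mathcal{TS})$ for the set of possible outputs. Since the minimum is zero, these are the unit vectors of $W$ with $y_if(x_i)\ge0$ for all $i$.

This is the Gaussian learner of Kumar et al. (2021, §3.4.2), normalized as in their proof and experiments, with no bound on its coefficients.

**The teaching problem.** As in their constructive setting, the teacher may use any points of $\mathbb R^d$ and any labels in $\{-1,1\}$. For a distribution $\mathcal P$ on $\mathcal X\times\{-1,1\}$, put $\mathbf{err}(f)=\mathbb E\max(-yf(x),0)$.

**Definition 1.** Suppose $\mathcal A_{opt}(\mathcal{TS})\ne\emptyset$.

- $\mathcal{TS}$ is an *$\epsilon$-approximate teaching set* for $f^*$ with respect to $\mathcal P$ if every output $\hat f$ satisfies $|\mathbf{err}(f^*)-\mathbf{err}(\hat f)|\le\epsilon$.
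- $\mathcal{TS}$ is an *$\epsilon$-pointwise teaching set* if every output satisfies $\sup_{\mathcal X}|f^*-\hat f|\le\epsilon$.

The corresponding teaching dimensions are the least sizes of such sets.

The loss is 1-Lipschitz, so an $\epsilon$-pointwise teaching set is $\epsilon$-approximate for every $\mathcal P$. Conversely, testing on point masses shows that a set that is $\epsilon$-approximate for every $\mathcal P$ is $2\epsilon$-pointwise. Our lower bounds concern this distribution-free guarantee, which is the one Kumar et al. give. For realizable $\mathcal P$ alone, the risk criterion is already met by one very distant example.

## 3 Teaching Dimension for Gaussian Kernel Perceptron

We first describe the learner's outputs (§3.1). We then approximate the target by a sparse polynomial (§3.2), build a teaching set from it (§3.3), and state the lower bounds (§3.4). The longer proofs are in the appendices.

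### 3.1 Preliminaries

We use the Taylor features of the Gaussian kernel (Cotter et al., 2011). Write $f(x)=e^{-|x|^2/2}F(x)$; lower-case and upper-case letters are paired in this way below. This identifies $\mathcal H$ with the real Fock space (Bargmann, 1961) of entire functions $F=\sum F_\alpha z^\alpha$ with $\|F\|^2=\sum\alpha!F_\alpha^2$.

The function $\mathcal K(x,\cdot)$ becomes $\Phi(x)=e^{x\cdot z-|x|^2/2}$. Thus $f(x)=\langle F,\Phi(x)\rangle$ and $\partial_v\Phi(x)=(v\cdot x)\Phi(x)$. Let $\Pi_s$ be the projection onto polynomials of degree at most $s$. For a unit vector $v$, the following facts follow from the monomial expansion and rotation invariance.

- **(F1)** $|F(z)|\le\|F\|e^{|z|^2/2}$ for $z\in\mathbb C^d$.
- **(F2)** $\partial_v$ is adjoint to multiplication by $v\cdot z$. On polynomials of degree at most $s$, these operators have norms at most $\sqrt s$ and $\sqrt{s+1}$.
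- **(F3)** For univariate $R$, we have $\langle F,R(v\cdot z)\rangle=\langle F(tv),R(t)\rangle$, where the right side is the univariate inner product.
- **(F4)** $\|\Phi(x)-\Pi_s\Phi(x)\|^2=\Pr[\mathrm{Poisson}(|x|^2)>s]\le e^{|x|^2}2^{-s}$.

**Lemma 1.**

(a) Suppose $\hat G$ vanishes on a finite set $Z\subset\mathbb R^d$ and $\hat G(0)\ne0$. Then
$$\mathcal{TS}=\{(z,1),(z,-1):z\in Z\}\cup\{(0,\operatorname{sign}\hat G(0))\}$$
has exactly one output, namely the normalized orthogonal projection of $\hat G$ onto $W$.

(b) Any training set with $\mathcal A_{opt}(\mathcal{TS})\neq\emptyset$ has an output $F$ and a point $a$ such that $\langle\partial_v^2F,F\rangle=(v\cdot a)^2$ for all $v$.

*Proof.* Gaussian Gram matrices on distinct points are invertible. Hence any values at the teaching points are taken by exactly one element of $W$.

(a) The projection agrees with $\hat G$ at the teaching points. Every zero-loss element of $W$ vanishes on $Z$, so it is a multiple of this projection. The label at $0$ fixes the sign.

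(b) An output is nonzero at some teaching point $a$, so $a$ carries only one label. Take the unit vector $F=\sum_jc_j\Phi(x_j)\in W$ that has this sign at $a$ and vanishes at the other teaching points. It is an output, and $1=\|F\|^2=c_af(a)$. Therefore $\langle\partial_v^2F,F\rangle=\sum_jc_j(v\cdot x_j)^2f(x_j)=(v\cdot a)^2$. ∎

The form of the teaching set in (a) is due to Kumar et al. The identity in (b) is an instance of the *inner* property of extremal functions with prescribed zeros (Shapiro and Shields, 1962; Bénéteau et al., 2018).

### 3.2 Sparse Approximation of the Target

Let $d\ge2$ and $1\le A\le\infty$, and let $f^*$ have norm at most one and weight at most $A$. In Lemmas 2 and 3, $\epsilon$ is smaller than a suitable absolute constant.

Put $r=5\sqrt\Lambda$ and $s=\lceil C_1\Lambda\rceil$, where $C_1$ is a large absolute constant. Define
$$u_j=\left(\cos\tfrac{\pi j}{8s},\ \sin\tfrac{\pi j}{8s},\ 0,\dots,0\right),\qquad1\le j\le8s.$$
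Let $\mathcal N$ be a maximal set of unit vectors in $\bigcup_ju_j^\perp$ whose lines make pairwise angles at least $\theta=1/(4s)$.

Every unit vector is within angle $\pi/(16s)$ of some $u_j^\perp$, and hence within angle $1/(2s)$ of $\pm\mathcal N$. A volume bound gives $|\mathcal N|\le(Cs)^d$.

**Lemma 2.** After the origin is moved by at most $4\sqrt\Lambda$, there exist:

- a set $\mathcal V\subset\mathcal N$ of size $1\le m\le C\min\{\epsilon^{-2},A/\epsilon\}$;
- a finite sum $G=\sum_a\alpha_a\Pi_s\Phi(a)$, where each $a=t_av$ with $v\in\mathcal V$ and $|t_a|\le r$;
- real numbers $(\beta_v)_{v\in\mathcal V}$,

such that, with $\Delta=1-\|G\|^2$:

1. $|g-f^*|\le C\epsilon$ on $\mathcal X$, and $|G(0)|\ge\epsilon/4$;
2. $\epsilon+\epsilon\|\alpha\|_1+\sqrt{\epsilon/s}\,\|\beta\|_1\le C\Delta$;
3. $|\langle\nabla G,G\rangle-\sum_v\beta_vv|\le\epsilon^2$.

The constants $C$ do not depend on $C_1$.

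### 3.3 Bounding the Error

In general $G$ violates identities such as the one in Lemma 1(b). We spend its unused squared norm $\Delta$ on terms of high degree that restore these identities and are negligible on $\mathcal X$. We also arrange for the corrected function to have enough real zeros to determine it approximately.

**Lemma 3.** There exist $\hat G$ and a set $Z\subset\mathbb R^d$ of at most $Cms^{12}/\epsilon$ zeros of $\hat G$, each of length at most $Cs^2$, such that
$$\big|\|\hat G\|-1\big|\le\epsilon^2,\qquad\sup_{|x|\le r}|\hat g(x)-g(x)|\le\epsilon^2,$$
$$\operatorname{dist}\big(\hat G,\ \operatorname{span}\{\Phi(x):x\in Z\cup\{0\}\}\big)\le5\epsilon.$$

**Theorem 1.** Let $d\ge2$ and $1\le A\le\infty$. Every target with $\|f^*\|\le1$ and weight at most $A$ has an $\epsilon$-pointwise teaching set of size at most
$$\frac{C\Lambda^{12}}{\epsilon}\,\min\left\{\frac1{\epsilon^2},\ \frac A\epsilon,\ (C\Lambda)^d\right\}.$$
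The learner's output is unique, and the teaching points lie within distance $C\Lambda^2$ of the origin.

*Proof.* Lemmas 2 and 3 give $\hat G(0)\ne0$, so Lemma 1(a) applies. Its output satisfies $\|\hat F-\hat G\|\le C\epsilon$. Since $\|\Phi(x)\|=1$, we obtain $|\hat f-f^*|\le C\epsilon$ on $\mathcal X$. The set has $2|Z|+1$ examples, and $m\le|\mathcal N|$. Running the construction with $\epsilon/C$ in place of $\epsilon$ finishes the proof. ∎

By the remark after Definition 1, we obtain the bound for the risk.

**Theorem 2.** For $d\ge2$, every target with $\|f^*\|\le1$ has a set of at most $C\Lambda^{12}\epsilon^{-3}$ examples that is an $\epsilon$-approximate teaching set for all distributions $\mathcal P$ simultaneously.

### 3.4 Limitations in Approximate Teaching

If a target violates Lemma 1(b) in many directions, the taught function must compensate by oscillating rapidly in all of them. The next lemma says that each such direction costs many points. For a subspace $V\subset\mathbb R^d$, let $\nabla_V^2$ be the Laplacian along $V$.

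**Lemma 4.** Let $W$ be spanned by $\Phi(x_1),\dots,\Phi(x_n)$, where $n\ge2$ and the $x_j\in\mathbb R^d$ are distinct. Let $V_0\subset\mathbb R^d$ be a subspace of dimension at most $m$, and let $\vartheta\ge Cn^{1/3}$. Then $V_0$ has a subspace $V$ of codimension at most $Cn/\vartheta$ such that
$$-\langle\nabla_V^2H,H\rangle\le C\big(\vartheta+\sqrt{m\log n}\big)\|H\|^2\qquad\text{for all }H\in W.$$

**Theorem 3.** Let $d\ge2$, $3\le A\le\infty$ and $\epsilon\le c$. Suppose $\mathcal X$ contains $0$ and the signed coordinate vectors $\pm e_i$. There is a unit-norm target of weight at most $A$ for which every $\epsilon$-pointwise teaching set has size at least
$$\frac c\epsilon\,\min\left\{\frac1{\epsilon^2\log(1/\epsilon)},\ \frac A\epsilon,\ d\right\}.$$

Theorems 1 and 3 give Table 1. The same argument yields the example from the introduction.

**Proposition 1.** For $d$ and $\mathcal X$ as in Theorem 3, there is a unit-norm target with five centers and weight at most $3$ such that, for all $\epsilon\le c$, every $\epsilon$-pointwise teaching set has at least $c/\epsilon$ examples and admits an output with coefficient sum at least $e^{c/\epsilon}$.

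For fixed $d$, the conditional construction of Kumar et al. has size polylogarithmic in $1/\epsilon$. Proposition 1 shows that no bound of that kind holds for all targets.

## 4 Conclusion

On the unit ball, the worst-case pointwise teaching dimension of the Gaussian kernel perceptron, over all $d\ge2$, is $\tilde\Theta(\epsilon^{-3})$. The exponent drops to $2$ for bounded weight and to $1$ in fixed dimension.

Our construction uses points outside $\mathcal X$ and is very ill-conditioned. Proposition 1 shows that severe ill-conditioning is unavoidable. The lower bounds use the fact that the target and the output have the same norm. We leave open the logarithmic factors, the exact dependence on intermediate values of $d$, and the case $d=1$.

## A List of Appendices

- Appendix B proves Lemma 2.
- Appendix C proves Lemma 3.
- Appendix D proves Lemma 4, Theorem 3 and Proposition 1.

## B Sparse Approximation of the Target

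We center the target and then apply a fully corrective greedy method (Jones, 1992; Shalev-Shwartz et al., 2010) with an $\ell_1$ penalty.

**Centering.** Let $s_0=\lceil9\Lambda\rceil$ and $F_0=(1-\epsilon)\Pi_{s_0}F^*$. By (F4), $|f_0-f^*|\le2\epsilon$ on $\mathcal X$. If $A<\infty$, then (F4) also gives
$$|\langle Q,F_0\rangle|\le A\Big(\sup_{x\in\mathcal X}|\langle Q,\Phi(x)\rangle|+\epsilon^3\Big)\qquad\text{for }\|Q\|\le1.\tag{1}$$

Move the origin to $o=\langle\nabla F_0,F_0\rangle/\|F_0\|^2$, taking $o=0$ if $F_0=0$. By (F2), $|o|\le\sqrt{s_0}\le 4\sqrt\Lambda$. The translation is the unitary map $F\mapsto e^{-o\cdot z-|o|^2/2}F(z+o)$, and it replaces $\nabla$ by $\nabla-o$. In the new coordinates $\mathcal X$ lies in the ball of radius $r$, and for unit $v$,
$$\langle\partial_vF_0,F_0\rangle=0,\qquad\|\partial_vF_0\|\le2\sqrt s.\tag{2}$$

**Greedy selection.** Let $\mathcal L=\{tv:v\in\mathcal N,\ |t|\le r\}$. For a finite set $S\subset\mathcal L$, choose $G=\sum_{a\in S}\alpha_a\Pi_s\Phi(a)$ to minimize
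$$J=\tfrac12\|Q\|^2+\epsilon\|\alpha\|_1,\qquad Q=F_0-G.$$
Then $J\le1/2$ and $\|Q\|\le1$. Optimality under scaling of $\alpha$ gives $\langle Q,G\rangle=\epsilon\|\alpha\|_1$. Hence
$$1-\|G\|^2=1-\|F_0\|^2+2\epsilon\|\alpha\|_1+\|Q\|^2\ge\epsilon+2\epsilon\|\alpha\|_1+\|Q\|^2.\tag{3}$$

Put $M=\max_{a\in\mathcal L}|\langle Q,\Pi_s\Phi(a)\rangle|$. On circles centered at $0$, $\Pi_sQ$ is a trigonometric polynomial of degree at most $s$. By Bernstein's inequality, its maximum modulus on a sphere centered at $0$ is at most twice its maximum modulus over the directions $\pm\mathcal N$. With (F4), this gives
$$\sup_{|x|\le r}|\langle Q,\Phi(x)\rangle|\le2M+\epsilon^3.\tag{4}$$

Start with $S=\emptyset$. While $M>2\epsilon$, add a maximizing point to $S$ and reoptimize. Changing only that point's coefficient by $\pm(M-\epsilon)$ already lowers $J$ by at least
$$(M-\epsilon)^2/2\ge M^2/8\ge\epsilon^2/2.$$
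There are therefore at most $\epsilon^{-2}$ steps.

If $A<\infty$, then (1) and (4) give $J\le\langle Q,F_0\rangle\le3AM$ before each step. Each step thus lowers $J$ by at least $J^2/(72A^2)$, so $J\le72A^2/j$ after $j$ steps. After $\lceil72A/\epsilon\rceil$ steps we have $J\le A\epsilon$, and at most $2A/\epsilon$ steps remain.

**The value at the origin.** At termination, add $\pm\frac\epsilon4\Phi(0)$ to $G$ so that $|G(0)|\ge\epsilon/4$. Property 1 follows from (4). The addition changes $\|G\|^2$ by at most $0.6\epsilon$, so (3) gives, for the new $G$,
$$\epsilon+\epsilon\|\alpha\|_1+\|G-F_0\|^2\le C\Delta.\tag{5}$$

**The first moment.** Let $b=\langle\nabla G,G\rangle$. By (2) and (F2), for unit $v$,
$$v\cdot b=\langle G-F_0,(v\cdot z)G\rangle+\langle\partial_vF_0,G-F_0\rangle.$$
Thus $|b|\le C\sqrt{s\Delta}$. Also $|b|\le\sqrt s$ by (F2).

Starting from $b$, repeatedly subtract the projection onto the nearest line of $\mathcal N$. Each step divides the length of the remainder by at least $2s$. After $O(\log(1/\epsilon))$ steps we obtain property 3 with $\|\beta\|_1\le2|b|$. Property 2 now follows from (5). Let $\mathcal V$ consist of the directions used for $G$ and $\beta$, with one arbitrary direction added if there are none. ∎

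## C Construction of the Teaching Set

Set
$$P=80s^2,\qquad N=\lceil C_2s^8/\epsilon\rceil,\qquad T=\sqrt N,$$
where $C_2$ is a large absolute constant independent of $C_1$.

We write $X\approx Y$ when $|X-Y|\le C(s/\epsilon)^C2^{-s}$, with $C$ independent of $C_1$. This relation is preserved by sums over $\mathcal V$ and by factors polynomial in $s/\epsilon$. We choose $C_1$ last, so that all such differences below are at most $\epsilon^2$. We may assume $1\le r^2\le s$.

### C.1 Making the polynomial vanish on distant lines

Let $p=P(\cos\frac\pi{16s},\sin\frac\pi{16s},0,\dots,0)$. Then $|u_j\cdot p|\ge P\sin\frac\pi{16s}\ge10s$ for every $j$. Define
$$G^\circ=G\prod_{j=1}^{8s}\left(1-\Big(\frac{u_j\cdot z}{u_j\cdot p}\Big)^{s+1}\right).$$
This polynomial has degree at most $17s^2$, and $\Pi_sG^\circ=G$. It vanishes on $p+\mathbb Cv$ for every $v\in\mathcal N$, because $v$ is orthogonal to some $u_j$.

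By (F2), multiplication by $(u_j\cdot z)/(u_j\cdot p)$ has norm at most $1/2$ in the degrees involved. Hence
$$\|G^\circ-G\|\le(1+2^{-s-1})^{8s}-1\approx0.$$

### C.2 Correcting the moments

Group the terms of $G$ by direction, assigning the center $0$ to any one direction. This gives $G=\sum_{v\in\mathcal V}G_v(v\cdot z)$ with $\deg G_v\le s$. Let $A_v$ be the sum of $|\alpha_a|$ over the group of $v$. For $0\le l\le s$, put
$$\mu_{v,l}=\langle t^lG(tv),G_v\rangle=\sum_{a\text{ in the group of }v}\alpha_at_a^l\,\langle\Pi_{s-l}G,\Phi(a)\rangle.$$
Then $|\mu_{v,l}|\le A_vr^l$. By (F2) and (F3),
$$\sum_v\mu_{v,1}v=\langle\nabla G,G\rangle.\tag{6}$$

Property 2 of Lemma 2 lets us choose numbers $\lambda_v$ with
$$\sum_v\lambda_v=\Delta,\qquad\lambda_v\ge c\big(\epsilon/m+\epsilon A_v+\sqrt{\epsilon/s}\,|\beta_v|\big).$$
In particular $\lambda_v\ge c\epsilon^3$. For $\varphi=\sum_l\varphi_lt^l$ analytic near $0$, define
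$$\nu_v(\varphi)=\lambda_v\varphi_0-\beta_v\varphi_1-\sum_{l=2}^s\mu_{v,l}\varphi_l.$$
The lower bound on $\lambda_v$ gives $|\nu_v(t^l)|\le\lambda_v(C\sqrt{s/\epsilon})^l$ for all $l\ge0$.

For each direction $v$, put $p_v=v\cdot p$ and use the variable $\zeta=(t-p_v)/T$. By the binomial theorem,
$$|\nu_v(\zeta^l)|\le\lambda_v\left(\frac{P+C\sqrt{s/\epsilon}}T\right)^l\le\lambda_v10^{-l}.\tag{7}$$

Let
$$B_v(t)=e^{p_vt-p_v^2/2}\,\frac{(t-p_v)^N}{\sqrt{N!}}.$$
Since translation is unitary, the functions $B_v\zeta^j$, $j\ge-N$, form an orthogonal basis of the univariate Fock space. Their squared norms are $\gamma_j=(N+j)!/(N!N^j)$, and $1\le\gamma_j\le2$ for $0\le j\le s$. On $|\zeta|=1$, Stirling's formula gives
$$|B_v(t)|=e^{|t|^2/2}\big(N^Ne^{-N}/N!\big)^{1/2}\ge\frac{e^{|t|^2/2}}{2N^{1/4}}.\tag{8}$$

**Lemma 5.** There is a real polynomial $h_v(\zeta)=\sum_{j=0}^sh_j\zeta^j$ with $\frac12\sqrt{\lambda_v}\le|h_v|\le2\sqrt{\lambda_v}$ on the closed unit disc, with $\sum_j|h_j|\le2$, and with
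$$\sum_{j=0}^{s-l}\gamma_{j+l}h_jh_{j+l}=\nu_v(\zeta^l)\qquad(0\le l\le s).\tag{9}$$

*Proof.* For $x\in\mathbb R^s$ with $\|x\|_1\le1/4$, let $\omega(x)=1+\sum_j\gamma_jx_j^2\le9/8$. Define $x'$ by
$$\gamma_lx'_l=\omega(x)\frac{\nu_v(\zeta^l)}{\lambda_v}-\sum_{j=1}^{s-l}\gamma_{j+l}x_jx_{j+l}\qquad(1\le l\le s).$$
By (7), $\|x'\|_1\le\frac98\cdot\frac19+\frac2{16}=\frac14$. Brouwer's theorem gives a fixed point $x$. Take $h_v=\sqrt{\lambda_v/\omega(x)}\,(1+\sum_jx_j\zeta^j)$. ∎

Define
$$R_v(t)=B_v(t)h_v(\zeta),\qquad\hat G=G^\circ+\sum_vR_v(v\cdot z).$$
We will add an arbitrarily small polynomial to $\hat G$ in §C.3.

Put $h_v^\sharp=\sum_j\gamma_jh_j\zeta^{-j}$, and let $\operatorname{av}$ denote the average over $|\zeta|=1$. Expanding $F(tv)$ in the basis $B_v\zeta^j$ and using (F3) gives, for every $F$,
$$\langle F,R_v(v\cdot z)\rangle=\operatorname{av}\left(\frac{F(tv)}{B_v(t)}\,h_v^\sharp\right).\tag{10}$$
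For complex $z$ with $|z|\le r$,
$$|R_v(v\cdot z)|\le2e^{P^2}(2P)^N/\sqrt{N!}\le e^{-N}.\tag{11}$$
Hence $\hat g\approx g$ on the ball of radius $r$.

### C.3 Locating real zeros

Consider the parallel lines
$$z_v(t,\tau)=tv+\tau(p-p_vv).$$
The line $\tau=0$ passes through the origin, and the line $\tau=1$ passes through $p$.

**Lemma 6.** For $|\zeta|=1$ and complex $\tau$ with $|\tau-1|\le4$, the point $z=z_v(t,\tau)$ satisfies
$$G^\circ(z)/B_v(t)\approx0,\qquad\hat G(z)/B_v(t)\approx h_v(\zeta).$$

*Proof.* Here $T/2\le|t|\le|z|\le2T$. By (8) and the degree bound on $G^\circ$,
$$|G^\circ(z)/B_v(t)|\le CN^{1/4}(2T)^{17s^2}e^{-N/8}\approx0.$$
Let $w\in\mathcal V\setminus\{v\}$. For large $C_2$ we have $T\ge48P/\theta^2$, and so
$$|w\cdot z-p_w|=|w\cdot(z-p)|\le T\cos\theta+4P\le T(1-\theta^2/4).$$
Consequently
$$|R_w(w\cdot z)/B_v(t)|\le2e^{5PT-N\theta^2/4}\le2e^{-N\theta^2/8}\approx0.$$
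The remaining term is $R_v(t)/B_v(t)=h_v(\zeta)$. ∎

By (10) and Lemma 6 at $\tau=0$,
$$\langle G^\circ,R_v(v\cdot z)\rangle\approx0,\qquad\langle\hat G,R_v(v\cdot z)\rangle\approx\operatorname{av}(h_vh_v^\sharp)=\lambda_v.$$
Therefore $\|\hat G\|^2\approx\|G\|^2+\Delta=1$.

By Lemma 6 and Rouché's theorem, $t\mapsto\hat G(z_v(t,\tau))$ has exactly $N$ zeros in $|\zeta|<1$, and none on the boundary. At $\tau=1$, the polynomial $G^\circ$ vanishes identically, and each $R_w(w\cdot z)$ is divisible by $(t-p_v)^N$. So all $N$ zeros are then at $t=p_v$.

We now split this zero for all $v$ at once. Choose a real vector $w_0$ with $w_0\cdot v\ne0$ for all $v\in\mathcal V$. For $l=N-1,\dots,0$ in turn, add
$$\eta_l\,\big(w_0\cdot(z-p)\big)^l$$
to $\hat G$, with $\eta_l\ne0$ real and sufficiently small.

To see the effect, write $y=t-p_v$. One step changes a restriction $y^{l+1}U(y)$, where $U(0)\ne0$, into
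$$y^l\big(yU(y)+\eta_l(w_0\cdot v)^l\big).$$
This lowers the multiplicity at $0$ by one and creates a nearby simple real zero. The simple real zeros created earlier persist. At the end, each of the $m$ lines has $N$ simple real zeros close to $p$. We keep the name $\hat G$, and take the perturbation so small that all the estimates above remain valid.

Simple real zeros also persist for real $\tau$ close to $1$. Choose $k=\lceil C_3P^2\rceil$ distinct such values $\tau_1,\dots,\tau_k$ with $|\tau_j-1|\le1/10$, where $C_3$ is a large absolute constant. Let $Z$ consist of the corresponding zeros $z_v(t,\tau_j)$ for all $v$ and $j$. They lie close to $p$, and
$$|Z|\le mNk\le Cms^{12}/\epsilon.$$

### C.4 Proof of Lemma 3

Only the distance bound remains. It suffices to show that $|\langle F,\hat G\rangle|\le5\epsilon$ for every unit vector $F$ that vanishes on $Z\cup\{0\}$.

**Approximate divisibility.** Fix $v$, and let $\psi=(F/\hat G)(z_v(t,\tau))$ for $|\zeta|=1$ and $|\tau-1|\le4$. By (F1), (8) and Lemma 6,
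$$|\psi|\le8N^{1/4}\lambda_v^{-1/2}e^{|\tau|^2P^2/2}.\tag{12}$$
Write its Fourier expansion as $\sum_{l\in\mathbb Z}\psi_l(\tau)\zeta^l$, and put $\varphi(t,\tau)=\sum_{l\ge0}\psi_l(\tau)\zeta^l$. Consider two holomorphic functions of $\tau$:

- $\psi-\varphi$, with values in $L^2$ of the circle;
- $F(z_v(t,\tau))-\hat G(z_v(t,\tau))\varphi(t,\tau)$, for fixed $|t|\le1$, where $|\zeta|\le1/2$.

By (12) and (F1), both are bounded by $e^{CP^2}$ on $|\tau-1|\le4$.

At $\tau=\tau_j$, the zeros of $\hat G$ in the disc $|\zeta|\le1$ are simple, and $F$ vanishes at all of them. The quotient is then holomorphic in the disc and equals $\varphi$. So both functions vanish at every $\tau_j$.

Divide by $\prod_j(\tau-\tau_j)$ and apply the maximum principle. At $\tau=0$, both functions have size at most
$$e^{CP^2}(1.1/3.9)^k\le e^{-P^2}.\tag{13}$$
From now on $\tau=0$. Write $\varphi(t)=\varphi(t,0)=\sum_l\varphi_lt^l$ near $t=0$. By (12), $|\psi|$ and all $|\psi_l|$ are at most $C(s/\epsilon)^C$.

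**The high-degree part.** We use (10), Lemma 6 and (13), then (9), and finally (7):
$$\langle F,R_v(v\cdot z)\rangle\approx\operatorname{av}(\varphi h_vh_v^\sharp)=\sum_{l=0}^s\psi_l\,\nu_v(\zeta^l)\approx\nu_v(\varphi).\tag{14}$$

**The low-degree part.** By (11) and (13), $F(tv)-G^\circ(tv)\varphi(t)=O(e^{-P^2})$ on $|t|\le1$. Since $\Pi_sG^\circ=G$, Cauchy's estimates show that the Taylor coefficients of $F(tv)-G(tv)\varphi(t)$ up to order $s$ are $O(e^{-P^2})$. Also $|\langle t^j,G_v\rangle|\le A_vs^{s/2}$ for $j\le s$. Hence
$$\langle F,G_v(v\cdot z)\rangle\approx\sum_{l=0}^s\mu_{v,l}\varphi_l.\tag{15}$$
Since $F(0)=0$ and $|G(0)|\ge\epsilon/4$, the coefficients of orders zero and one give
$$\varphi_0\approx0,\qquad\varphi_1\approx q\cdot v,\qquad\text{where }q=\nabla F(0)/G(0).$$
The vector $q$ does not depend on $v$, and $|q|\le4/\epsilon$.

**Cancellation.** Add (14) and (15). The terms of order $l\ge2$ cancel by the definition of $\nu_v$. Summing over $v$ and using (6),
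$$\langle F,\hat G\rangle\approx\sum_v(\mu_{v,1}-\beta_v)\,q\cdot v=q\cdot\Big(\langle\nabla G,G\rangle-\sum_v\beta_vv\Big).$$
By property 3 of Lemma 2, the right side is at most $4\epsilon$ in absolute value. ∎

## D Limitations in Approximate Teaching

The notation of this appendix is independent of Appendices B and C.

### D.1 Proof of Lemma 4

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $U\subset L^2(\gamma)$ be the complex span of the $n$ functions $e^{i\xi\cdot x_j/\sqrt2}$. For an orthonormal basis $(u_j)$ of $U$, define
$$\kappa(\xi)=\sum_j|u_j(\xi)|^2=\max_{u\in U,\ \|u\|=1}|u(\xi)|^2.$$
Then $\pi=\kappa\gamma/n$ is a probability measure. The function $\kappa$ is a leverage function; Erdélyi et al. (2020) bound such functions in one dimension.

Let $D_v$ be differentiation along $v$, acting on $U$. Its spectrum is purely imaginary because the $x_j$ are real. Put $Y_v=D_v+D_v^*$. Gaussian integration by parts gives
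$$\langle Y_vu,u\rangle=\mathbb E_\gamma\big[(v\cdot\xi)|u|^2\big].\tag{16}$$

The next lemma shows that one large eigenvalue of $Y_v$ forces many others. Its proof uses finite-dimensional forms of inequalities of Carleman and Matsaev (see Gohberg and Krein, 1970), which we derive along the way.

**Lemma 7.** For unit $v$, we have $\|Y_v\|^6\le2^{17}\operatorname{tr}Y_v^4$.

*Proof.* Drop the subscript and put $L=\|Y\|$. The claim is immediate for $L<8$, so assume $L\ge8$. After replacing $v$ by $-v$ if necessary, choose a unit $u$ with $\langle Yu,u\rangle=L$. The operator $e^{tD}$ is translation by $tv$. By (16) and Jensen's inequality,
$$\|e^{tD}u\|^2=\mathbb E_\gamma\big[|u|^2e^{tv\cdot\xi-t^2/2}\big]\ge e^{tL-t^2/2}.\tag{17}$$

Write $D=D_0+T$ in Schur form, with $D_0$ imaginary diagonal and $T$ strictly upper triangular. Then $2T=Y+iY'$ with $Y'$ Hermitian. Let $\|\cdot\|_p$ denote the Schatten norms. Taking the real part of $\operatorname{tr}T^4=0$ and applying Hölder's inequality gives
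$$\|Y\|_4^4+\|Y'\|_4^4\le6\|Y\|_4^2\|Y'\|_4^2.$$
Hence $\|T\|_4\le2\|Y\|_4$.

If $S$ is strictly upper triangular, the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $I-S$ have product one. Therefore
$$\|(I-S)^{-1}\|^2=\prod_{j<n}\sigma_j^2\le\exp\sum_{j<n}(\sigma_j^2-1)\le e^{1+\|S\|_2^2}.$$
Apply this to $S^2$ and use $(I-S)^{-1}=(I+S)(I-S^2)^{-1}$. This gives $\|(I-S)^{-1}\|\le e^{2+\|S\|_4^4}$.

For $\operatorname{Re}z=y=L/4$, we have $(z-D)^{-1}=(I-S)^{-1}(z-D_0)^{-1}$ with $S=(z-D_0)^{-1}T$. Here $\|S\|_4\le8\|Y\|_4/L$. By (17) and Plancherel's theorem,
$$e^{L^2/8}\le\int_0^\infty e^{-2yt}\|e^{tD}u\|^2\,dt=\frac1{2\pi}\int_{\mathbb R}\|(y+ix-D)^{-1}u\|^2\,dx\le\frac1{2y}\exp\Big(4+\frac{2^{13}\operatorname{tr}Y^4}{L^4}\Big).$$
Since $L\ge8$, it follows that $L^2/16\le2^{13}\operatorname{tr}Y^4/L^4$. ∎

**A coupling.** We use the following case of Khudiakova et al. (2024, Proposition 1.1). If a probability measure has density $e^{-h}$ with respect to a standard Gaussian, and $h$ is $L$-Lipschitz, then the two measures can be coupled at distance at most $L$ almost surely.

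Since $\frac d{dt}\|e^{tD_v}u\|^2\le\|Y_v\|\,\|e^{tD_v}u\|^2$, we have $\kappa(\xi+v)\le e^{\|Y_v\|}\kappa(\xi)$. Suppose $\|Y_v\|\le L|v|$ on a subspace $V$. Integrating out $V^\perp$ shows that the marginal of $\pi$ on $V$ satisfies the hypothesis above. Under $\pi$, the projection of $\xi$ onto $V$ can therefore be represented as
$$\xi_V=X+B,\qquad X\text{ standard Gaussian on }V,\qquad|B|\le L.\tag{18}$$

**Removing the directions with large $\|Y_v\|$.** Choose an orthonormal basis $v_1,v_2,\dots$ of $V_0$ greedily. Each $v_j$ maximizes $L_j=\|Y_{v_j}\|$ among the unit vectors orthogonal to its predecessors.

Fix $\eta\ge\vartheta$, and suppose that $J$ indices satisfy $\eta<L_j^2\le2\eta$. On the span of these $v_j$, the representation (18) holds with $L^2=2\eta$. By (16) and Jensen's inequality in an eigenbasis of $Y_v$, we have $\operatorname{tr}Y_v^4\le n\,\mathbb E_\pi(v\cdot\xi)^4$. Summing over the $J$ indices, Lemma 7 and (18) give
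$$2^{-17}J\eta^3\le n\sum_j\mathbb E_\pi(v_j\cdot\xi)^4\le8n(3J+4\eta^2).$$
Since $\eta^3\ge Cn$, we obtain $J\le Cn/\eta$.

Summing over $\eta=\vartheta,2\vartheta,4\vartheta,\dots$ shows that at most $Cn/\vartheta$ indices have $L_j^2>\vartheta$. Let $V$ be the span of the other basis vectors. Then (18) holds on $V$ with $L^2=\vartheta$.

**Bounding the Laplacian.** Let $H=\sum_jc_j\Phi(x_j)$, and put
$$w(\xi,\xi')=\sum_jc_je^{i(\xi+\xi')\cdot x_j/\sqrt2}.$$
The Gaussian characteristic function gives $\mathbb E_{\gamma\otimes\gamma}|w|^2=\|H\|^2$ and
$$\begin{aligned}\mathbb E_{\gamma\otimes\gamma}\big[(v\cdot\xi)(v\cdot\xi')|w|^2\big]&=-\tfrac12\sum_{j,k}c_jc_k\big(v\cdot(x_j-x_k)\big)^2\mathcal K(x_j,x_k)\\&=\|\partial_vH\|^2-\langle\partial_v^2H,H\rangle.\end{aligned}\tag{19}$$

Normalize $\|H\|=1$. Since $w\in U\otimes U$, we have $|w|^2\le\kappa(\xi)\kappa(\xi')$. The probability measure $|w|^2\,\gamma\otimes\gamma$ is thus at most $n^2\,\pi\otimes\pi$. Summing (19) over an orthonormal basis of $V$, we get for $q\ge2$
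$$-\langle\nabla_V^2H,H\rangle\le n^{2/q}\,\|\xi_V\cdot\xi'_V\|_{L^q(\pi\otimes\pi)}.$$

Take two independent copies of (18), so that
$$\xi_V\cdot\xi_V'=X\cdot X'+X\cdot B'+B\cdot X'+B\cdot B'.$$
Each of the first three terms is Gaussian after conditioning on one of the two copies. The $L^q$ norm is therefore at most $C(\sqrt{mq}+q+\sqrt{q\vartheta}+\vartheta)$. Taking $q=2+\log n\le C\vartheta$ proves Lemma 4. ∎

### D.2 Proof of Theorem 3

**The target.** Put $K=10^5$. For a small constant $c_1$ fixed below, let
$$m=\left\lfloor\min\Big\{d,\ \frac A{3K\epsilon},\ \frac{c_1}{\epsilon^2\log(1/\epsilon)}\Big\}\right\rfloor,\qquad\lambda=\max\{1/m,\ K\epsilon\}.$$
For small $\epsilon$ we have $m\ge2$ and $\lambda^2m\le1$. Define
$$F^*=b+\lambda\sum_{i=1}^m(\cosh z_i-1),\qquad b=\sqrt{1-\lambda^2m(\cosh1-1)}\ge\tfrac23.$$
Then $\|F^*\|=1$. Since $\cosh z_i=\frac{\sqrt e}2(\Phi(e_i)+\Phi(-e_i))$, the target has centers $0,\pm e_1,\dots,\pm e_m$ and weight at most $3m\lambda\le A$.

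**The error must oscillate.** Given an $\epsilon$-pointwise teaching set, take $F$ and $a$ from Lemma 1(b), and put $H=F-F^*$. Both $F$ and $F^*$ are unit vectors, so
$$\|H\|^2=-2\langle H,F^*\rangle\le6m\lambda\epsilon.\tag{20}$$

Let $V_0=\operatorname{span}(e_1,\dots,e_m)\cap a^\perp$. Consider any subspace $V\subset V_0$ with $\dim V\ge m/4$. By Lemma 1(b), $\langle\nabla_V^2F,F\rangle=0$. We expand this identity using $F=F^*+H$.

We have $\nabla_V^2F^*=\lambda\sum_ip_i\cosh z_i$, where the $p_i\in[0,1]$ are the diagonal entries of the projection onto $V$. They sum to $\dim V$, so
$$\langle\nabla_V^2F^*,F^*\rangle=\lambda\sum_ip_iF^*(e_i)\ge\frac{m\lambda}6,\qquad|\langle\nabla_V^2F^*,H\rangle|\le2m\lambda\epsilon.$$

For the other cross term, let $Q=\sum_j(v_j\cdot z)^2$, where $(v_j)$ is an orthonormal basis of $V$. By (F2) and the product rule,
$$\|QF^*\|^2=\|\nabla_V^2F^*\|^2+4\sum_j\|\partial_{v_j}F^*\|^2+2\dim V\le2m+5+2m\le9m.$$
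With (20), this gives
$$|\langle\nabla_V^2H,F^*\rangle|=|\langle H,QF^*\rangle|\le8m\lambda/\sqrt K.$$
Combining the three estimates, for small $\epsilon$,
$$-\langle\nabla_V^2H,H\rangle\ge\frac{m\lambda}{12}\ge\frac{\|H\|^2}{72\epsilon}.\tag{21}$$
In particular $H\neq0$.

**Counting points.** The function $H$ lies in the span of the features of $n\le|\mathcal{TS}|+2m+1$ distinct points, namely the teaching points and the centers of $F^*$. Suppose $n\le c_3m/\epsilon$. Then $n\le c_3\epsilon^{-3}$ and $\sqrt{m\log n}\le\sqrt{3c_1}/\epsilon$.

Let $C$ be the constant of Lemma 4, and put $\vartheta=c_2/\epsilon$. Choose $c_1,c_2$ so that $C(c_2+\sqrt{3c_1})<1/72$. Then choose $c_3\le1$ so small that $\vartheta\ge Cn^{1/3}$ and $Cn/\vartheta\le m/4$.

Lemma 4 gives a subspace $V\subset V_0$ of dimension at least $m-1-m/4\ge m/4$ on which (21) fails. This contradiction shows that
$$|\mathcal{TS}|\ge c_3m/\epsilon-2m-1\ge cm/\epsilon$$
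for small $\epsilon$. ∎

### D.3 Proof of Proposition 1

Use the target of §D.2 with $m=2$ and $\lambda=1/2$. It does not depend on $\epsilon$, and the argument above gives $|\mathcal{TS}|\ge c/\epsilon$.

Let $D$ be the coefficient sum of the output $F$, and take $V=\mathbb Rv$ for a unit vector $v\in V_0$. The function $w$ associated with $H=F-F^*$ satisfies $|w|\le D+3$. Split the expectation in (19) according to whether $|(v\cdot\xi)(v\cdot\xi')|\le t$. By (20), (21) and the exponential tail of a product of two independent Gaussians,
$$\tfrac1{12}\le6\epsilon t+C(D+3)^2e^{-t/2}.$$
Taking $t=1/(144\epsilon)$ gives $D\ge e^{c/\epsilon}$ for small $\epsilon$. ∎
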